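\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Size-Degree Tradeoff for Polynomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many product nodes a polynomial network needs in order to
reproduce the values of a degree-$t$ polynomial on $m$ arbitrary points,
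when the network itself may not exceed degree $t$. The Basis Learner of
Livni, Shalev-Shwartz and Shamir can use nearly $m$ of them. We show that for
every $t\geq 3$ the worst-case answer is $\sqrt{m}+(m/t)^{2/3}$ up to
logarithmic factors, and that it is $\Theta(m^{2/3})$ for every fixed $t\geq3$.
The lower bound holds for all architectures, even with binary labels, and the
upper bound is attained by an efficient algorithm. Our main tool is a
dimension reduction theorem which requires no margin: a random projection of
$m$ labeled points to $\Ocal(\log m)$ dimensions increases the degree needed
to separate them by only an additive $\Ocal(\log m)$. As a result, a small
amount of extra degree removes the $(m/t)^{2/3}$ term for classification,
although it does not do so for regression.
\end{abstract}

\section{Introduction}

Polynomial networks, whose nodes compute linear combinations and products,
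are among the few deep architectures which can be trained with worst-case
guarantees. Livni, Shalev-Shwartz and Shamir \cite{LSS} demonstrated this
with an algorithm called the \emph{Basis Learner}. On any $m$ training
instances, in any dimension, its first $t$ layers span the values of all
polynomials of degree at most $t$. Thus, it fits the data as well as the best
such polynomial, and does so with a predictor whose own degree is at most
$t$. The second property is essential to the method, since the degree is what
it uses to balance bias against variance.

The price of this guarantee is size. Each node contributes one basis vector,
so the network may need about one product node per example. If the degree
is of no concern, one can do much better: project the data to a line,
interpolate, and evaluate the result with $\Ocal(\sqrt m)$ products by the
method of Paterson and Stockmeyer \cite{PS}. However, the resulting predictor
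can have degree $m-1$ even when the labels come from a cubic. This leaves the
question of how far the Basis Learner can be improved \emph{without giving up
its guarantee on the degree}.

In this paper, we answer this question up to logarithmic factors. Let
$M(m,t)$ be the number of product nodes which a network of degree at most $t$
needs, in the worst case over all dimensions, to match a polynomial of degree
at most $t$ on $m$ points. We prove the following:
\begin{itemize}
\item For every $t\geq 3$,
\begin{equation}\label{eq:main}
\Omega\left(\sqrt m+(m/t)^{2/3}\right)~\leq~ M(m,t)~\leq~
\Ocal\left(\big(\sqrt m+(m/t)^{2/3}\big)\log^3 m\right).
\end{equation}
There is no logarithmic gap when $t$ is fixed, or when
$m^{\epsilon}\leq t\leq m^{1/4-\epsilon}$ for a fixed $\epsilon>0$. In these
cases $M(m,t)=\Theta((m/t)^{2/3})$.
\item The upper bound makes no general position assumption. The network is
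found by linear algebra, and its total number of arithmetic operations is
within a factor of $\Ocal(\log^2m)$ of the bound proved for the Basis Learner.
\item The lower bound holds even when the labels are the values of a cubic.
So, to fit such labels with $\Ocal(\sqrt m)$ products, one may have to
increase the degree from $3$ to $\Omega(m^{1/4})$.
\item The lower bound also holds for binary labels separable in degree $t$,
where only the sign of the output matters. Here, however, the effect of extra
degree is very different: degree $t+\Ocal(\log m)$ always suffices with
$\Ocal(\sqrt m\log^3m)$ products.
\end{itemize}

The upper bounds rest on an algebraic counterpart of the
Johnson-Lindenstrauss lemma \cite{JL}. It is well known that a random
projection preserves separability when the margin is large \cite{AV}. We show
that a projection to $\Ocal(\log m)$ dimensions preserves polynomial
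separability \emph{regardless of the margin}, if we add $\Ocal(\log m)$ to the
degree. The same argument shows that if we add nothing to the degree, the
projection loses only about $m/t$ dimensions of the space of attainable
values. Roughly speaking, the part which survives the projection costs
$\sqrt m$ products, and the part which is lost costs $(m/t)^{2/3}$. For the
lower bound, we place the data on about $m/t$ lines through the origin. This
determines the third derivatives of the predictor at the origin, and these are
expensive in any architecture.

We fix notation in \secref{sec:preliminaries}. \secref{sec:upper} contains
the dimension reduction theorem, the algorithm and its analysis. The lower
bounds are proved in \secref{sec:lower}, and \secref{sec:relation} compares
our results with known ones on memorization and arithmetic complexity.

\section{Preliminaries}\label{sec:preliminaries}

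Throughout, $X=\{\bx_1,\ldots,\bx_m\}$ is a set of $m\geq2$ distinct points
in $\reals^d$. We identify functions on $X$ with vectors in $\reals^m$, and
multiply them entrywise. We write $f|_S$ for the restriction of $f$ to $S$.
For two linear spaces of functions $A,A'$, we let $AA'$ be the span of all
products $aa'$ with $a\in A$, $a'\in A'$. A function $f$ \emph{separates}
labels $\by\in\{\pm1\}^m$ if $y_if(\bx_i)>0$ for all $i$. A \emph{form} is a
homogeneous polynomial.

Let $P_s$ be the space of polynomials of degree at most $s$ on $\reals^d$,
and let $V_s=P_s|_X$. Then $V_aV_b=V_{a+b}$, and $V_s=\reals^m$ for
$s\geq m-1$. We will use the standard fact that the powers $\ell^s$, for
$\ell\in P_1$, span $P_s$.

Given affine functions $\bz=(z_1,\ldots,z_n)\in P_1^n$, let
$Z_s\subseteq P_s$ be the span of the monomials of degree exactly $s$ in
$z_1,\ldots,z_n$, and let
\[
B_s=Z_s|_X\subseteq V_s .
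\]
A statement holds for \emph{generic} $\bz$ if it holds outside the zero set
of a nonzero polynomial in the coefficients of $\bz$. This polynomial may
depend on $X$. In particular, such a statement holds with probability $1$
when the coefficients are independent Gaussians. A matrix whose entries are
polynomials in these coefficients attains its maximal rank at generic $\bz$.
We call a pair of positive integers $(n,k)$ \emph{admissible} if
$(n/k)^k>m$. This implies $n>k$ and $\binom{n+k}{k}>m$. The two examples we
need are
\begin{equation}\label{eq:pairs}
k=\lfloor\log_2m\rfloor+1,~~n=2k
\qquad\text{and}\qquad
k\text{ fixed},~~n=\lfloor km^{1/k}\rfloor+1 .
\end{equation}

As in \cite{LSS}, a node of a network computes either a linear combination of
its inputs or a product of two of them, and connections may skip layers. So,
a network with $s$ product nodes is a sequence $p_j=u_jv_j$,
$j=1,\ldots,s$, with
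\[
u_j,v_j\in\mathrm{span}\{1,x_1,\ldots,x_d,p_1,\ldots,p_{j-1}\},
\]
together with an output in the span of $1,x_1,\ldots,x_d,p_1,\ldots,p_s$.
Its \emph{degree} is the degree of the output polynomial. In our upper bounds
all nodes will obey the degree bound, while in our lower bounds only the
output has to. Formally, $M(m,t)$ is the least $s$ such that for all $d$ and
$X$, every vector in $V_t$ is attained by a network of degree at most $t$
with at most $s$ product nodes. It is nondecreasing in $m$.

\section{Small Networks of Given Degree: Algorithm and Analysis}\label{sec:upper}

We develop the construction in three steps. First, we study what can be
expressed on top of a narrow random first layer. Second, we show how to
compress the deeper layers. Third, we combine the two and count nodes.

\subsection{Constructing the First Layer}

Our first layer consists of $n$ generic affine functions $\bz$, where $n$ may
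be far smaller than $d$. We begin by observing that the original input is
needed in only $k$ of the factors of any product. This is a case of a theorem
of Eakin and Sathaye \cite{ES}, and we include a short proof.

\begin{lemma}\label{lem:es}
If $\binom{n+k}{k}>m$ and $\bz\in P_1^n$ is generic, then $V_s=V_kB_{s-k}$
for all $s\geq k$.
\end{lemma}
\begin{proof}
It is enough to show that $V_k=B_1V_{k-1}$, since multiplying by $V_1$ gives
$V_{k+1}=B_1V_k$, and the lemma follows by induction. A generic $\bz$
maximizes $\dim B_1V_{k-1}$. If this space is smaller than $V_k$, there is a
$z_0\in P_1$ with $z_0^k|_X\notin B_1V_{k-1}$. This remains true after any
small perturbation of $\bz$, because the dimension of
$B_1V_{k-1}+\reals z_0^k|_X$ cannot drop, and that of $B_1V_{k-1}$ cannot grow.

There are $\binom{n+k}{k}>m$ monomials of degree $k$ in $n+1$ variables, so
some nonzero form $p$ of degree $k$ satisfies $p(z_0,\bz)=0$ on $X$. Pick an
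arbitrarily small $\bu\in\reals^n$ with $p(1,\bu)\neq0$, and let
$\bz'=\bz-z_0\bu$. On $X$ we have
\[
0=p(z_0,\bz'+z_0\bu)=p(1,\bu)z_0^k+\sum_{i=1}^nz_i'g_i
\]
for some $g_i\in P_{k-1}$. For the perturbation $\bz'$, this contradicts the
previous paragraph.
\end{proof}

We would like to get rid of the remaining factor $V_k$ as well. In general
this is impossible, as $B_t$ can be smaller than $V_t$. The following key
lemma shows that it becomes possible after multiplication by a single
polynomial, whose degree does not grow with $t$.

\begin{lemma}\label{lem:multiplier}
Let $(n,k)$ be admissible and let $\bz\in P_1^n$ be generic. For every
$t\geq1$ and every nonempty $S\subseteq X$, there is a $c\in B_{3k}$, not
identically zero on $S$, such that
\[
(cV_t)|_S\subseteq B_{t+3k}|_S .
\]
\end{lemma}
\begin{proof}
Let $j=\min\{t,k\}$. By \lemref{lem:es}, $V_t=V_jB_{t-j}$, so it suffices to
prove the claim with $j$ in place of $t$. The idea is to take a hypersurface
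with multiplicity $j$ at the projected points, and differentiate it with
respect to the projection.

For $e\geq j-1$, let $I_e(\bz)$ be the space of forms of degree $e$ in $n$
variables, all of whose partial derivatives of order $j-1$ vanish at the
points $\bz(\bx)$, $\bx\in S$. By Euler's identity, the derivatives of lower
order vanish there too. The space $I_e(\bz)$ is the kernel of a matrix with
$|S|\binom{n+j-2}{j-1}$ rows and $\binom{n-1+e}{e}$ columns, whose entries are
polynomials in the coefficients of $\bz$. By genericity, we may assume that
these matrices have maximal rank for all $S$, $j\leq k$ and $e\leq4k$, and
that $z_1$ has no zero on $X$.

We first check that $I_{j+3k}(\bz)\neq0$. Let $u=n/k>1$, so that
$n-1\geq k(u-1)$. Since $\frac12+\frac13+\frac14>1$,
\[
\frac{\binom{n-1+j+3k}{j+3k}}{\binom{n+j-2}{j-1}}
=\prod_{i=j}^{j+3k}\Big(1+\frac{n-1}{i}\Big)
\geq\prod_{i=k+1}^{4k}\Big(1+\frac{n-1}{i}\Big)
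\geq\prod_{b=2}^{4}\Big(1+\frac{u-1}{b}\Big)^k\geq u^k>m .
\]
So the matrix indeed has more columns than rows. On the other hand,
$I_{j-1}(\bz)=0$. Let $e$ be minimal with $I_e(\bz)\neq0$, so that
$j\leq e\leq j+3k$, and take a nonzero $p\in I_e(\bz)$. Some derivative of $p$
of order $j$ is nonzero at some point of $\bz(S)$, since otherwise all first
derivatives of $p$ would lie in $I_{e-1}(\bz)=0$. Hence there is a direction
$\bv\in\reals^n$ for which
\[
c_0:=(\partial_{\bv}^jp)(\bz)|_X\in B_{e-j}
\]
is not identically zero on $S$.

Now fix any $\ell\in P_1$, and consider the perturbed first layer
$\bz+\eta\ell\bv$, for $\eta\in\reals$ close to $0$. The matrix defining
$I_e(\bz+\eta\ell\bv)$ has constant rank near $\eta=0$, because its rank at
$0$ is maximal. Therefore, there are forms $p_\eta\in I_e(\bz+\eta\ell\bv)$
which depend smoothly on $\eta$, with $p_0=p$. For $\bx\in S$, define
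\[
G(\eta,w)=p_\eta(\bz(\bx)+w\bv).
\]
As a polynomial in $w$, this vanishes to order at least $j$ at
$w=\eta\ell(\bx)$. Dividing by a monic polynomial in $w$, we get
$G(\eta,w)=(w-\eta\ell(\bx))^jR(\eta,w)$ with $R$ smooth. It follows that
\[
\frac{\partial^jG}{\partial\eta^j}(0,0)
=(-\ell(\bx))^j\,j!\,R(0,0)
=(-\ell(\bx))^j\,\frac{\partial^jG}{\partial w^j}(0,0)
=(-\ell(\bx))^j\,c_0(\bx).
\]
The left-hand side is the value at $\bz(\bx)$ of
$\frac{\partial^jp_\eta}{\partial\eta^j}\big|_{\eta=0}$, which is a form of
degree $e$ that does not depend on $\bx$. Thus $(c_0\ell^j)|_S\in B_e|_S$.
The powers $\ell^j$ span $P_j$, so $(c_0V_j)|_S\subseteq B_e|_S$, and we can
take $c=z_1^{j+3k-e}c_0$.
\end{proof}

The multiplier $c$ may vanish on much of $S$. However, the lemma holds for
all subsets at once, so we are free to apply it to the support of a dual
certificate. This gives our dimension reduction theorem.

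\begin{theorem}\label{thm:projection}
Let $X$ be any set of $m$ points, let $(n,k)$ be admissible, and let
$\bz\in P_1^n$ be generic. Then for all $t\geq1$:
\begin{enumerate}
\item\label{p:1} Every labeling separated by an element of $V_t$ is separated
by an element of $B_{t+6k}$.
\item\label{p:2} If $S\subseteq X$ and $V_t|_S=\reals^S$, then
$B_{t+3k}|_S=\reals^S$. Consequently, $\dim B_{t+3k}\geq\dim V_t$.
\end{enumerate}
\end{theorem}
\begin{proof}
For item \ref{p:1}, suppose that $g\in V_t$ separates $\by$, but no element
of $B_{t+6k}$ does. By Gordan's theorem of the alternative, there is a
nonzero $\mu\in[0,\infty)^m$ with $\sum_i\mu_iy_ib(\bx_i)=0$ for all
$b\in B_{t+6k}$. Apply \lemref{lem:multiplier} to the support of $\mu$. On
this set, $c^2g=c\cdot(cg)$ agrees with an element of $B_{t+6k}$. But
$\sum_i\mu_iy_ic(\bx_i)^2g(\bx_i)>0$, a contradiction.

For item \ref{p:2}, suppose that a nonzero $\mu$ supported in $S$ is
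orthogonal to $B_{t+3k}$. Apply \lemref{lem:multiplier} to its support, and
let $\bx_i$ be a point of the support with $c(\bx_i)\neq0$. Some $g\in V_t$
equals $1$ at $\bx_i$ and $0$ on the rest of $S$. The lemma implies that $\mu$
is orthogonal to $cg$, whereas their inner product is $\mu_ic(\bx_i)\neq0$.
The dimension bound follows by choosing $S$ of size $\dim V_t$ with
$V_t|_S=\reals^S$.
\end{proof}

Elements of $Z_s$ are polynomials of degree at most $s$ in the linear parts
of $\bz$. So, with probability $1$, a Gaussian projection to
$2\lfloor\log_2m\rfloor+2$ dimensions adds at most $6\lfloor\log_2m\rfloor+6$
to the separating degree, simultaneously for all labelings.

\begin{remark}[The Loss in Degree is Optimal]
Let $n\geq2\lfloor\log_2m\rfloor+2$, and let $k$ be minimal such that $(n,k)$
is admissible. Then the loss in item \ref{p:1} cannot be made $o(k)$, whatever
map to $\reals^n$ we use. Indeed, all labelings of $m$ affinely independent
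points are separable in degree $1$. If they are all separable in degree $D$
after the map, then $\binom{n+D}{D}\geq m$. We claim that this forces
$k\leq5D$. If $n\leq10D$, it follows from $k\leq n/2$. Otherwise, $u=n/D>10$
satisfies $(u/5)^{5D}>(\mathrm{e}(1+u))^D\geq\binom{n+D}{D}\geq m$, so
$(n,5D)$ is admissible.
\end{remark}

Since we are not allowed to increase the degree, we need to compare $B_t$
with $V_t$ itself. For this we use the fact that $\dim V_s$ grows slowly once
$s$ is large, a simple estimate in the spirit of Macaulay's theorem
\cite{Mac}.

\begin{lemma}\label{lem:defect}
Let $(n,k)$ be admissible and let $\bz\in P_1^n$ be generic. Suppose that
$\nu,j$ are positive integers with $\binom{\nu+j}{j}>m$, and that
$t\geq6k+2j$. Then
\[
\dim(V_t/B_t)\leq 6k\nu m/t .
\]
\end{lemma}
\begin{proof}
Let $g_1,g_2,\ldots$ be a basis of $V_j$, and let
$\ell_1,\ldots,\ell_\nu$ be generic affine functions. By \lemref{lem:es},
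for each $e\geq0$ the space $V_{j+e}$ is spanned by the vectors
$g_i\ell_1^{\alpha_1}\cdots\ell_\nu^{\alpha_\nu}$ with
$\sum_l\alpha_l=e$. Order the pairs $(i,\alpha)$ lexicographically, and let
$D_e$ be the set of pairs whose vector is not spanned by the earlier ones.
Then $|D_e|=\dim V_{j+e}$. Multiplication by $\ell_l$ preserves both the order
and linear dependencies. So, decreasing a positive entry $\alpha_l$ by one
turns a member of $D_e$ into a member of $D_{e-1}$. For $e\geq1$, this gives
\[
e|D_e|=\sum_{(i,\alpha)\in D_e}\sum_{l=1}^{\nu}\alpha_l
\leq\sum_{(i,\beta)\in D_{e-1}}\sum_{l=1}^{\nu}(\beta_l+1)
=(e-1+\nu)|D_{e-1}| .
\]
Hence $\dim V_s-\dim V_{s-1}\leq\nu m/(s-j)$ for all $s>j$. When $s>t-3k$,
this is at most $2\nu m/t$. By \thmref{thm:projection},
\[
\dim V_t-\dim B_t\leq\dim V_t-\dim V_{t-3k}\leq3k\cdot2\nu m/t.\qedhere
\]
\end{proof}

\subsection{Constructing the Deeper Layers}

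We next show that a layer which only has to satisfy $q$ linear constraints
can be made small. The inequality in the following proof is due to Bri\"et et
al.\ \cite[Thm.~1.13]{BCLSZ} for $p=2$, and in that case the conclusion is a
version of the Barvinok-Pataki bound \cite{Bar,Pat}.

\begin{lemma}\label{lem:rank}
Let $p\geq2$, and let $\phi$ be a multilinear map on a product
$E_1\times\cdots\times E_p$ of finite-dimensional real spaces. If the values
of $\phi$ span a space of dimension $q$, then every vector in this space is a
sum of at most $2q^{1-1/p}$ values of $\phi$.
\end{lemma}
\begin{proof}
Let $\rho_i$ be the largest rank of a linear map obtained from $\phi$ by
fixing all arguments except the $i$-th. We claim that
$q\leq\rho_1\cdots\rho_p$, and use induction on $p$, the case of a linear map
being trivial. Choose tuples $\ba_1,\ldots,\ba_s$ of the first $p-1$
arguments, so that the spaces $W_l=\sum_{i\leq l}\phi(\ba_i,E_p)$ increase
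strictly from $W_0=0$ to the whole span. Then $q\leq s\rho_p$. Choose
$b\in E_p$ outside the $s$ proper subspaces
$\{b:\phi(\ba_l,b)\in W_{l-1}\}$. The vectors $\phi(\ba_l,b)$ are linearly
independent, so the induction hypothesis for $\phi(\cdot,b)$ gives
$s\leq\rho_1\cdots\rho_{p-1}$. This proves the claim.

Thus, if $q\geq1$, some subspace $U$ of dimension at least $q^{1/p}$ consists
entirely of values of $\phi$. Let $\theta=1-1/p\geq1/2$ and $q'=q-\dim U$. We
show by induction on $q$ that $q^\theta/\theta$ values suffice, which is clear
for $q=0$. The given vector can be represented modulo $U$ using at most
$(q')^\theta/\theta$ values, and one more value corrects the error. By
concavity, $(q')^\theta\leq q^\theta-\theta q^{\theta-1}q^{1/p}=q^\theta-\theta$,
as required.
\end{proof}

Let $A_1,\ldots,A_N$ be finite-dimensional spaces of polynomials. A
\emph{chain} over these spaces is a matrix product $T_1\cdots T_N$, where
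$T_i$ is a $w_{i-1}\times w_i$ matrix with entries in $A_i$, and $w_0=w_N=1$.
Chains are a form of algebraic branching programs \cite{Nis}, or of tensor
trains \cite{Ose}. Their advantage for us is that the output is linear in each
layer separately.

\begin{lemma}\label{lem:chain}
Let $\Lambda$ be a linear map from $A_1\cdots A_N$ onto a space $Q$ of
dimension $q\geq1$. Every vector in $Q$ equals $\Lambda(T_1\cdots T_N)$ for
some chain in which all $w_i\leq2\sqrt q$, and each $T_i$ is a sum of at most
$2q^{2/3}$ matrices $a\,\bu\bv^\top$, with $a\in A_i$ and $\bu,\bv$ real
vectors.
\end{lemma}
\begin{proof}
The vector is the image of a sum of at most $q$ products $a_1\cdots a_N$,
and such a sum is a chain whose inner matrices are diagonal. We modify this
chain in two passes, keeping its image under $\Lambda$ fixed.

In the first pass, for $i=1,\ldots,N-1$ in turn, consider the bilinear map
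\[
(\bu,\bv)\mapsto\Lambda(T_1\cdots T_i\,\bu\bv^\top\,T_{i+1}\cdots T_N).
\]
Our vector is in the span of its values, since the identity matrix is a sum
of rank-one matrices. By \lemref{lem:rank}, it equals
$\Lambda(T_1\cdots T_iUW^\top T_{i+1}\cdots T_N)$ for real matrices $U,W$ with
at most $2\sqrt q$ columns. Replace $T_i$ by $T_iU$ and $T_{i+1}$ by
$W^\top T_{i+1}$. This makes $w_i\leq2\sqrt q$, and does not change the other
widths.

In the second pass, for $i=1,\ldots,N$ in turn, apply \lemref{lem:rank} to the
trilinear map
\[
(a,\bu,\bv)\mapsto\Lambda(T_1\cdots T_{i-1}\,(a\,\bu\bv^\top)\,T_{i+1}\cdots T_N),
\]
and replace $T_i$ by the resulting sum of at most $2q^{2/3}$ matrices. This
changes neither the widths nor the other layers.
\end{proof}

We evaluate a chain from left to right, maintaining the row vector
$\bh=T_1\cdots T_{i-1}$. There are two ways to compute $\bh T_i$. If
$A_i=P_1$, we form the product $(\bh\bu)\cdot a$ for each term
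$a\,\bu\bv^\top$, which takes at most $2q^{2/3}$ product nodes. If $A_i$ is
spanned by $n$ polynomials which were already computed, we multiply each of
them by each entry of $\bh$, which takes at most $2n\sqrt q$ product nodes.

It remains to write $Z_s$ as a short product. Let
$A(e)=\mathrm{span}\{z_1^e,\ldots,z_n^e\}$. Every monomial of degree $s\geq1$
in $n$ variables has an exponent which is at least $e=\lceil s/n\rceil$, so
$Z_s=A(e)Z_{s-e}$. Since $s-e\leq(1-1/n)s$, repeating this gives
\begin{equation}\label{eq:factor}
Z_s=A(e_1)\cdots A(e_N),\qquad e_1+\cdots+e_N=s,\qquad N\leq n\ln s+1 .
\end{equation}
For $s=0$ we use the empty product. The complete algorithm appears in Figure
\ref{alg:main}. Its essential feature is that the expensive layers, those
which read the entire input, are few, and only have to be correct modulo
$B_t$.

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
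\textbf{Input:} points $X$, degree $t\leq m$, values $\by\in V_t$, admissible
pair $(n,k)$
\begin{enumerate}
\item Draw affine functions $z_1,\ldots,z_n$ with Gaussian coefficients, and
set $j:=\min\{t,k\}$.
\item Take $j$ copies of $P_1$, followed by the factors of $Z_{t-j}$ in
\eqref{eq:factor}. Let $\Lambda$ be evaluation on $X$, followed by the
quotient map $V_t\to V_t/B_t$. Use \lemref{lem:chain} to find a chain $f_1$
with $\by-f_1|_X\in B_t$. (If $V_t=B_t$, set $f_1:=0$.)
\item Take the factors of $Z_t$, and let $\Lambda$ be evaluation on $X$. Use
\lemref{lem:chain} to find a chain $f_2$ with $f_2|_X=\by-f_1|_X$.
\end{enumerate}
\textbf{Return} $f_1+f_2$
\end{minipage}}
\end{center}
\caption{Fitting the values $\by$ by a small network of degree at most $t$.
The map $\Lambda$ in step 2 is onto by \lemref{lem:es}.}\label{alg:main}
\end{figure}

\begin{remark}[The Hidden Nodes Must Depend on the Labels]
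The idealized Basis Learner builds $\dim V_t-\dim V_1$ product nodes without
using the labels. Among constructions which use the labels only in the output
layer, this is exactly optimal, since $s$ fixed product nodes and the affine
functions span at most $s+\dim V_1$ dimensions on $X$. Any saving must
therefore come from adapting the hidden nodes to $\by$.
\end{remark}

\subsection{Analysis}

We can now prove the upper bounds. To compete with all polynomials of degree
at most $t$ under a convex loss, one first minimizes the loss over $V_t$, for
instance with the Basis Learner, and then uses the resulting predictions as
$\by$.

\begin{theorem}\label{thm:upper}
Let $X$ be any set of $m$ points in $\reals^d$, let $t\geq1$, and let
$\by\in V_t$. For each of the following bounds, there is a network which
attains $\by$, has only nodes of degree at most $t$, and satisfies that bound:
\begin{enumerate}
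\item\label{u:1} It has $\Ocal\big((\sqrt m+(m/t)^{2/3})\log^3m\big)$ product
nodes, and performs $\Ocal(m\log^2m+d\log m)$ arithmetic operations in total.
\item\label{u:2} It has $\Ocal(m^{2/3})$ product nodes.
\item\label{u:3} It has $\Ocal_\epsilon((m/t)^{2/3})$ product nodes, provided
that $m^\epsilon\leq t\leq m^{1/4-\epsilon}$, where $\epsilon>0$.
\end{enumerate}
The constants in items \ref{u:1} and \ref{u:2} are absolute. With probability
$1$, the networks can be found using $\mathrm{poly}(m,d)$ Gaussian samples
and exact operations on real numbers.
\end{theorem}
\begin{proof}
Since $V_m=\reals^m$, we may assume that $t\leq m$. Run the algorithm in
Figure \ref{alg:main}, and let $q=\dim(V_t/B_t)\leq m$. The output attains
$\by$, and in each chain the degrees of the layers sum to $t$. There are at
most $k$ layers over $P_1$, each with at most $2q^{2/3}$ product nodes. There
are $\Ocal(n\log m)$ layers over the spaces $A(e)$. Each of these takes at
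most $2n\sqrt m$ product nodes, plus at most $2n\log_2m$ for computing the
powers $z_i^e$ by repeated squaring. No node has degree above $t$, and the
number of product nodes is at most
\begin{equation}\label{eq:count}
2kq^{2/3}+\Ocal(n^2\sqrt m\log m).
\end{equation}

For item \ref{u:1}, use the first pair in \eqref{eq:pairs}. If $t\geq8k$, then
\lemref{lem:defect} with $\nu=2k$ and $j=k$ gives $q\leq12k^2m/t$. For
$t<8k$, the same bound follows from $q\leq m$. So \eqref{eq:count} is
$\Ocal((m/t)^{2/3}\log^{7/3}m+\sqrt m\log^3m)$.

To bound the total number of operations, we make the linear nodes sparse.
Split the weights of each layer over $P_1$ into three blocks: the vectors
$\bu$, the vectors $\bv$, and the coefficients of the functions $a$. In each
layer over $A(e)$, let the coefficients of the entries of $T_i$ form a single
block. The value of a chain on $X$ is linear in each block when the others are
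fixed. A solvable system of $m$ linear equations has a solution with at most
$m$ nonzero entries, so we can treat the blocks one after the other, and leave
at most $m$ nonzero weights in each. There are $\Ocal(\log^2m)$ blocks, and
computing $\bz$ takes $\Ocal(d\log m)$ operations. The bound follows.

For item \ref{u:2}, use the second pair in \eqref{eq:pairs} with $k=13$. Since
$q\leq m$ and $\frac12+\frac2{13}<\frac23$, \eqref{eq:count} is
$\Ocal(m^{2/3})$.

For item \ref{u:3}, we may assume that $m$ is large in terms of $\epsilon$. Use
the second pair with $k=\lceil4/\epsilon\rceil$, and let
$\nu=\lceil2/\epsilon\rceil$ and $j=\lfloor t/4\rfloor$. Then $t\geq6k+2j$ and
$\binom{\nu+j}{j}\geq(j/\nu)^\nu>m$, so \lemref{lem:defect} gives
$q=\Ocal_\epsilon(m/t)$. The second term of \eqref{eq:count} is
$\Ocal_\epsilon(m^{1/2+\epsilon/2}\log m)$, while
$(m/t)^{2/3}\geq m^{1/2+2\epsilon/3}$.

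Finally, consider the running time. If $a_i\in A_i$ are independent
Gaussian elements, then with probability $1$, $\Lambda(a_1\cdots a_N)$ avoids
any given proper subspace of the image of $\Lambda$. Thus $m$ such products
span the image. This provides bases for $V_t$ and $B_t$, as well as the
initial chains in \lemref{lem:chain}. In \lemref{lem:rank}, Gaussian
arguments attain each rank $\rho_i$ with probability $1$. Everything else
consists of polynomially many linear systems of polynomial size.
\end{proof}

For classification, a little extra degree lets us skip step 2 of the
algorithm altogether.

\begin{theorem}\label{thm:classification}
Suppose that binary labels on $m$ points are separated by a polynomial of
degree at most $t$. Then they are separated by a network of degree at most
$t+6\lfloor\log_2m\rfloor+6$ with $\Ocal(\sqrt m\log^3m)$ product nodes. For
every fixed $k\geq1$, they are also separated by a network of degree at most
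$t+6k$ with $\Ocal_k(m^{1/2+2/k}\log m)$ product nodes.
\end{theorem}
\begin{proof}
We may assume that $1\leq t\leq m$. Take either pair in \eqref{eq:pairs}. By
\thmref{thm:projection}, some vector in $B_{t+6k}$ separates the labels. By
\lemref{lem:chain}, it is attained by a chain over the factors of $Z_{t+6k}$.
As counted above, this takes $\Ocal(n^2\sqrt m\log m)$ product nodes.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that both terms in \eqref{eq:main} are necessary. Counting all
the parameters of a network gives only the first, since $s$ product nodes can
carry about $s^2$ weights. However, most of these weights have no independent
effect on the terms of degree three. We call the homogeneous component of
degree $3$ of a polynomial its \emph{cubic part}. The following lemma uses the
classical truncation argument of Strassen \cite{Str}.

\begin{lemma}\label{lem:cubic}
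If $f$ is computed by a network with $s$ product nodes, then its cubic part
equals $\sum_{i=1}^sa_ib_ic_i$ for some linear forms $a_i,b_i,c_i$.
\end{lemma}
\begin{proof}
Replacing $p_j=u_jv_j$ by $(u_j-u_j(\mathbf{0}))(v_j-v_j(\mathbf{0}))$ does not
change the span available to later nodes. So, we may assume that $u_j,v_j$ have
no constant terms. Let $a_j,b_j$ be their linear parts. The quadratic part of
$p_j$ is $a_jb_j$. Hence the quadratic parts $u_j^{(2)},v_j^{(2)}$ of
$u_j,v_j$ are linear combinations of the products $a_ib_i$. The cubic part of
$p_j$ is $a_jv_j^{(2)}+b_ju_j^{(2)}$, which therefore has the form
$\sum_ia_ib_ic_i$. The same holds for any linear combination of the nodes.
\end{proof}

The task is then to force the cubic part of the predictor using few
examples, even though its degree may be as large as $t$.

\begin{theorem}\label{thm:lower}
For all sufficiently large $m$ and all $3\leq t\leq m/2$, there are training
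sets of at most $m$ distinct points with the following properties. The
implied constants are absolute.
\begin{enumerate}
\item\label{l:1} The labels of the first set are the values of a cubic, and
every network of degree at most $t$ which attains them has
$\Omega((m/t)^{2/3})$ product nodes.
\item\label{l:2} The labels of the second set are binary and separable in
degree $t$, and every network of degree at most $t$ which separates them has
$\Omega((m/t)^{2/3})$ product nodes.
\item\label{l:3} The labels of the third set are binary and separable in
degree $2$, and every network which separates them, of any degree, has
$\Omega(\sqrt m)$ product nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
Items \ref{l:1} and \ref{l:2} use the same setup. Let $d\geq1$ be the largest
integer for which $r=\binom{d+2}{3}$ satisfies $2tr\leq m$, so that
$d=\Omega((m/t)^{1/3})$. Let $s$ be the largest integer strictly below
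$(d+1)(d+2)/18$. It suffices to rule out networks with at most $s$ product
nodes. The cubic forms on $\reals^d$ make up a space of dimension $r$. Let $K$
be the closure of the set of sums of $s$ products of three linear forms. This
set is a polynomial image of $\reals^{3sd}$, and $3sd<r$. Hence $K$ is a
closed semialgebraic set of dimension less than $r$, and is nowhere dense. (For
the dimension facts used in this proof, see \cite[Sec.~2.8]{BCR}.) By
\lemref{lem:cubic}, $K$ contains the cubic part of every network with at most
$s$ product nodes.

No nonzero cubic form vanishes on the hyperplane $x_1=1$. We can therefore
choose $\ba_1,\ldots,\ba_r$ on this hyperplane, so that evaluation at these
points is a linear isomorphism from the cubic forms to $\reals^r$. Note that the
value at $\ba_i$ of the cubic part of $f$ is the coefficient of $\tau^3$ in
$f(\tau\ba_i)$.

For item \ref{l:1}, take a cubic form $g\notin K$. Use the points $j\ba_i$,
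for $0\leq j\leq t$ and $1\leq i\leq r$, labeled by $g$. There are
$tr+1\leq m$ of them. If $f\in P_t$ attains these labels, then
$f(\tau\ba_i)=g(\tau\ba_i)$ identically in $\tau$, for every $i$. So the
cubic part of $f$ is $g$, which is not in $K$.

For item \ref{l:2}, start from $\prod_{j=1}^t(1-x_1/j)$, and add a small cubic
form so that the cubic part of the sum $g\in P_t$ is outside $K$. If the
perturbation is small enough, $\tau\mapsto g(\tau\ba_i)$ still changes sign on
each interval $(j-\frac12,j+\frac12)$, $j=1,\ldots,t$. Since
$g(\mathbf{0})=1$, we get
\[
g(\tau\ba_i)=\prod_{j=1}^t(1-\tau/\tau_{ij}),\qquad
\tau_{ij}\in(j-\tfrac12,j+\tfrac12).
\]
For small $\delta>0$, use the $2tr$ points $(\tau_{ij}\pm\delta)\ba_i$, labeled
by the sign of $g$. The two points in each pair have opposite labels. Suppose
that for a sequence of values $\delta\to0$, these labels are separated by
some $f_\delta\in P_t$ which is computed with at most $s$ product nodes. Then
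$\tau\mapsto f_\delta(\tau\ba_i)$ is a nonzero polynomial of degree at most
$t$, with $t$ distinct positive roots $\tau_{ij}^\delta$, where
$|\tau_{ij}^\delta-\tau_{ij}|<\delta$. Hence $f_\delta(\mathbf{0})\neq0$, and
\[
\frac{f_\delta(\tau\ba_i)}{f_\delta(\mathbf{0})}
=\prod_{j=1}^t(1-\tau/\tau_{ij}^\delta).
\]
The normalizing constant is the same on all the lines, because they meet at
the origin. So the cubic part of $f_\delta/f_\delta(\mathbf{0})$ converges to
that of $g$. This is impossible, as the former lies in the closed set $K$ and
the latter does not. Thus every sufficiently small $\delta$ gives the required
training set.

For item \ref{l:3}, we use a parameter count in the style of Sontag
\cite{Son}. Now let $d$ be the largest integer with $d(d+1)\leq m$, and set
$r=\binom{d+1}{2}$ and $s=\lfloor d/6\rfloor$. Choose
$\bu_1,\ldots,\bu_r\in\reals^{d-1}$ on which polynomials of degree at most $2$
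attain arbitrary values. The networks on $\reals^d$ with at most $s$ product
nodes form a family $f_\theta$, which depends polynomially on at most
$(2s+1)(d+1+s)$ parameters $\theta$. For large $d$, this number is less than
$r$. Consider the pairs $(\theta,\tau)$, with $\tau\in\reals^r$, such that
for all $i$ the univariate polynomial $f_\theta(\cdot,\bu_i)$ is nonzero and
vanishes at $\tau_i$. They form a semialgebraic set with finitely many $\tau$
for each $\theta$, so its dimension is less than $r$. Hence its projection to
$\reals^r$ misses some box $\prod_i[\tau_i^*-\delta,\tau_i^*+\delta]$ with
$\delta>0$.

Give the $2r$ points $(\tau_i^*\pm\delta,\bu_i)$ the labels $\pm1$
respectively. They are separated by $x_1-h(x_2,\ldots,x_d)$, where $h$ has
degree at most $2$ and $h(\bu_i)=\tau_i^*$. If some $f_\theta$ separated them,
then each $f_\theta(\cdot,\bu_i)$ would be nonzero and have a root within
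$\delta$ of $\tau_i^*$, contrary to the choice of the box.
\end{proof}

A network which attains the values of a separating polynomial also separates
the labels. So items \ref{l:1} and \ref{l:3} give the lower bound in
\eqref{eq:main}, and so do items \ref{l:2} and \ref{l:3}. For $t>m/2$, item
\ref{l:3} alone is enough. The remaining nontrivial degree is $t=2$, where
item \ref{l:3} and \lemref{lem:rank} give $M(m,2)=\Theta(\sqrt m)$.

\begin{remark}[Regression Versus Classification]
Take $t=3$ in item \ref{l:2}. These labels require $\Omega(m^{2/3})$ product
nodes in degree $3$, but by \thmref{thm:classification}, only
$\Ocal(\sqrt m\log^3m)$ in degree $\Ocal(\log m)$. In contrast, by item
\ref{l:1}, the values of a cubic can require $m^{2/3-o(1)}$ product nodes even
if we allow degree $m^{o(1)}$. The difference comes from the multiplier in
\lemref{lem:multiplier}: multiplying by a square never reverses a sign, but it
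does change the values.
\end{remark}

\section{Relation to Memorization and Arithmetic Complexity}\label{sec:relation}

Interpolation by polynomials of the least possible degree is a classical
subject \cite{dBR,GS}. We are not aware of an earlier bound on its
multiplicative cost, for arbitrary point sets and general $t$, which improves
on the linear bound of \cite{LSS}. The closest results we know differ from
ours as follows:
\begin{itemize}
\item Lovett \cite{Lov} showed that every polynomial of degree $t$ in $d$
variables can be computed with $\binom{d+t}{t}^{1/2}(dt)^{\Ocal(1)}$
products. Kileel, Trager and Bruna \cite{KTB} studied which polynomial
architectures fill the entire space of forms of a given degree. These results
concern equality on all of $\reals^d$, and $\binom{d+t}{t}$ can be
exponentially larger than $m$. Our bounds on the number of products do not
depend on $d$.
\item Networks with ReLU activations can memorize $m$ points with
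$\Ocal(\sqrt m)$ neurons \cite{YSJ}, and under a separation assumption, even
with about $\sqrt m+d$ parameters \cite{VYS}. The analogue of the first
result for polynomial networks follows from \cite{PS}. \thmref{thm:lower}
shows that this square-root behavior fails under a degree constraint
$3\leq t=o(m^{1/4})$, and \thmref{thm:upper} shows that, up to logarithmic
factors, it holds from $t=m^{1/4}$ on.
\item General projections of finite point sets have been studied in algebraic
geometry, for example with regard to when the image is a complete intersection
\cite{CM}. \lemref{lem:multiplier} is inspired by the classical principle
that derivatives of the defining equations lie in the conductor of a ring
\cite[Ch.~12]{HS}. What we need beyond that principle is a multiplier of
degree $\Ocal(k)$, which respects the degree and exists for every subset of
the data.
\end{itemize}

Finally, we note the limits of our results. They concern exact fitting in
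exact arithmetic: the algorithm does not control the magnitude of the weights,
and the hard classification instances may have very small margins. We also do
not know whether the logarithmic factors in \eqref{eq:main} can be removed for
all $t$.

\end{document}
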